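\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\raggedbottom
\title[Short Proofs for the Pai--Resnick Models]{Short Proofs of Builder Advantages in the Pai--Resnick Models of MEV-Boost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ethereum validators can sell the right to build a block through the MEV-Boost auction. Pai and Resnick gave two models in which this auction favors builders who also trade. In one, these builders pay a second price while their rivals pay their own bids. In the other, a fast bidder may get a last look at a common value.

We give short, self-contained proofs of their results. In the first model, a single deviation replaces the integral and differential equations behind their bounds on symmetric equilibrium bids with uniform values. The same deviation leads to the exact answer: with $n$ builders and independent values uniform on $[0,1]$, non-integrated builders bid $(n-1)/n$ of their value in the only symmetric pure equilibrium. In the second model, the leading slow bidder's profit is strictly decreasing in its bid. The break-even bid is therefore unique, and with at least two slow bidders it is the highest slow bid in every equilibrium, pure or mixed.
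\end{abstract}
\maketitle

\section{Introduction}

An Ethereum validator who is chosen to propose a block does not have to assemble it. Under proposer-builder separation (PBS), specialists called \emph{builders} prepare candidate blocks and bid for the slot through MEV-Boost. Some builders only package opportunities that outside searchers bring to them. Others are \emph{integrated}, which is to say that they find and trade on the opportunities themselves.

To see why the distinction matters, picture an estate sale at which some buyers mail in binding offers and others stand in the room. A buyer in the room pays only what it takes to win, whereas a buyer who mails an offer must settle on a margin beforehand. And if the people in the room can inspect the lot after the letters are opened, a mailed offer tends to succeed just when it was too generous.

\citet{PR} formalize both handicaps, motivated by the evidence on integrated builders in \citet{GPR}. Their main result comes in two parts, stated as four propositions. With uniform private values, non-integrated builders shade their bids by a bounded amount and lose surplus (their Propositions 1 and 2). With a common value, slow bidders retreat to the bid at which they break even against a faster rival (their Propositions 3 and 4). This paper proves all four, and the surplus comparison that follows their Proposition 2, without relying on any result of theirs.

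The larger saving is in the private-values model. The original proof obtains an integral equation from revenue equivalence, differentiates it, and reads a bound off the signs in a nonlinear differential equation. Differentiability of the strategy is assumed along the way. We observe instead that a builder's payoff is its payoff against the integrated builders alone, multiplied by a nondecreasing function of its bid. It therefore never bids below the peak of the first factor, and that peak is the bound. A few more lines give uniqueness of the symmetric pure equilibrium and, for uniform values, a closed form, which Pai and Resnick give only for a single non-integrated builder.\footnote{The tools are old. A non-integrated builder faces a first-price auction with a secret reserve price, as Pai and Resnick point out; see \citet{ELLV} on such auctions. Our Lemma \ref{lem:key} is elementary monotone comparative statics in the spirit of \citet{MS}. The uniqueness step is a variant of the comparison arguments used to rank bid functions, as in \citet{MW}. The bid $(n-1)v/n$ is the one \citet{Vickrey} found for the ordinary first-price auction.}

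In the common-value model, the original proof takes zero profits for granted and then chooses among the possible roots of the zero-profit equation. We write the winner's curse as the value of a put option, which shows at once that there is only one root. What remains is Bertrand competition.\footnote{The view of a standing quote as an option goes back at least to \citet{CG}. Our treatment of mixed bids adapts the usual undercutting argument; see \citet{KW} for mixed equilibria of the Bertrand game and \citet{JS} for correlated ones.}

We know of no other full proofs of these propositions. The closest later papers study different games: in \citet{MPR}, who also express latency advantages as options, the late bidder does not see the early bids, and in \citet{MPS} bidders choose between competing first- and second-price auctions.

\section{Private Values}

One item is sold to $n=n_A+n_B$ risk-neutral builders, of whom $n_A\ge1$ are integrated and $n_B\ge1$ are not. Values are private and independent. They lie in $[0,1]$ and have CDFs $F_A$ and $F_B$ respectively, each atomless and strictly increasing on $[0,1]$. The rules are these:
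\begin{enumerate}
\item Each builder submits a sealed, nonnegative bid.
\item The top bid wins, with ties broken uniformly at random.
\item An integrated winner is charged the best competing bid. Any other winner is charged its own bid.
\end{enumerate}

Truthful bidding is weakly dominant for integrated builders, and like Pai and Resnick we fix that strategy for them. A \emph{symmetric equilibrium} is a pure strategy $\sigma$ such that, for every $v\in[0,1]$, the bid $\sigma(v)$ is optimal for a non-integrated builder of value $v$ when its non-integrated rivals use $\sigma$.

Let $H(b)$ be the probability that a bid $b$ comes first among the non-integrated builders, ties included. This function is nondecreasing, and $H\equiv1$ if $n_B=1$. By independence, the payoff from bidding $b$ with value $v$ is
\begin{equation*}
g_v(b)\,H(b),\qquad\text{where}\quad g_v(b)=(v-b)F_A^{n_A}(b).
\end{equation*}
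Write $x(v)$ for the equilibrium probability of winning and $S(v)=(v-\sigma(v))x(v)$ for the equilibrium surplus.

We begin with a routine fact: among non-integrated builders, the highest value makes the highest bid. Pai and Resnick use it without proof, and we include one only for completeness.\footnote{The steps are standard. Compare Lemma 3 of \citet{MPS}.}

\begin{observation}\label{obs}
In a symmetric equilibrium, $\sigma(0)=0$ and $H(\sigma(v))=F_B^{n_B-1}(v)$ for $v>0$.
\end{observation}
\begin{proof}
If $H(b)=0$ for some $b>0$, then almost every non-integrated type bids at least $b$. With positive probability all $n$ values are below $b$, and then a non-integrated builder wins with a bid above its value. Such a type would prefer to bid $0$. Thus $H>0$ on $(0,\infty)$, and the winning probability $F_A^{n_A}H$ is strictly increasing on $[0,1]$. It follows that $\sigma(0)=0$ and that $0<\sigma(v)<v$ for $v>0$. Since types $v<w$ do not gain by copying each other,
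\begin{equation}\label{eq:ic}
(w-v)\,x(v)\le S(w)-S(v)\le(w-v)\,x(w).
\end{equation}
So $x$, and hence $\sigma$, is nondecreasing. If $n_B\ge2$, then $\sigma$ is constant on no interval, since a type inside it would gain by raising its bid slightly to win the ties. This gives the formula, which is trivial if $n_B=1$.
\end{proof}

The rest of the section rests on the following deviation.

\begin{lemma}\label{lem:key}
In a symmetric equilibrium, every $v>0$ satisfies $\sigma(v)\le v$ and
\[
g_v(b)\le g_v(\sigma(v))\qquad\text{for all } b\ge\sigma(v).
\]
\end{lemma}
\begin{proof}
The equilibrium payoff is nonnegative and $H(\sigma(v))>0$. Hence $g_v(\sigma(v))\ge0$, which means $\sigma(v)\le v$. A higher bid does not lower $H$, so if it raised $g_v$ it would raise the payoff $g_vH$.
\end{proof}

\subsection{Bounds on bids}

For $k\ge1$ and $v>0$, the polynomial $(v-b)b^k$ has derivative $b^{k-1}(kv-(k+1)b)$. Therefore
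\begin{equation}\label{eq:peak}
(v-b)\,b^k\ \text{ is maximized over $b\ge0$ only at }\ b=\frac{k}{k+1}\,v.
\end{equation}
This is enough for Propositions 1 and 2 of Pai and Resnick. Their assumption in the latter that $F_B$ is uniform turns out to be unnecessary.

\begin{proposition}\label{prop:bounds}
Let $F_A$ be uniform on $[0,1]$. Every symmetric equilibrium satisfies
\[
\frac{n_A}{n_A+1}\,v\le\sigma(v)\le v\qquad\text{for all }v\in[0,1].
\]
If $n_B=1$, the lower bound is the unique optimal bid, and
\[
S(v)=\Bigl(\frac{n_A}{n_A+1}\Bigr)^{n_A}\frac{v^{n_A+1}}{n_A+1},
\]
while integrating would give this builder $v^{n_A+1}/(n_A+1)$.
\end{proposition}
\begin{proof}
The case $v=0$ is clear, so let $v>0$. The function $g_v$ equals $(v-b)b^{n_A}$ on $[0,v]$ and is negative beyond $v$. By \eqref{eq:peak} its only maximizer is $\hat b=n_Av/(n_A+1)$. Lemma \ref{lem:key} rules out both $\sigma(v)<\hat b$ and $\sigma(v)>v$.

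If $n_B=1$, the payoff is $g_v$ itself, whatever $F_B$ may be. The builder bids $\hat b$ and earns $g_v(\hat b)$, which is the stated surplus. Were it integrated, it would earn
$\E[(v-Y)^+]=\int_0^v\Prob(Y\le t)\,dt=\int_0^v t^{n_A}\,dt$,
where $Y$ is the best competing bid.
\end{proof}

So a lone non-integrated builder keeps the share $(n_A/(n_A+1))^{n_A}$ of what it would earn if integrated.\footnote{The last sentence of Proposition 1 in \citet{PR} calls this the share that is lost. Their displayed formulas agree with ours.}

\subsection{An exact solution}

We now go beyond the bounds. By \eqref{eq:ic}, $S(v)=S(v)-S(0)$ lies between the lower and upper Riemann sums of the monotone function $x$ for any partition of $[0,v]$. This gives the familiar identity of \citet{Myerson}:
\begin{equation}\label{eq:env}
(v-\sigma(v))\,x(v)=S(v)=\int_0^v x(t)\,dt,\qquad x(t)=F_B^{n_B-1}(t)\,F_A^{n_A}(\sigma(t)).
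\end{equation}
Dividing by $x(v)$ recovers the integral equation in Lemma 2 of Pai and Resnick. We do not need to solve it.

\begin{lemma}\label{lem:unique}
Any two symmetric equilibria $\sigma$ and $\tau$ agree almost everywhere.
\end{lemma}
\begin{proof}
Fix $v>0$ and suppose that $\sigma(v)\ge\tau(v)$. Then $x_\sigma(v)\ge x_\tau(v)$. Lemma \ref{lem:key}, applied to $\tau$, gives $g_v(\sigma(v))\le g_v(\tau(v))$, and multiplying by $F_B^{n_B-1}(v)$ gives $S_\sigma(v)\le S_\tau(v)$. Both conclusions are reversed if $\sigma(v)\le\tau(v)$.

By \eqref{eq:env}, $D=S_\sigma-S_\tau$ is Lipschitz, with $D(0)=0$ and $D'=x_\sigma-x_\tau$ almost everywhere. Hence $D(v)^2=2\int_0^vD\,D'\le0$. So $D\equiv0$, and $x_\sigma=x_\tau$ almost everywhere. Since $F_A$ is strictly increasing on $[0,1]$, the claim follows.
\end{proof}

It is now enough to exhibit one equilibrium.

\begin{proposition}\label{prop:exact}
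Let $F_A$ and $F_B$ be uniform on $[0,1]$. There is exactly one symmetric equilibrium, and in it
\[
\sigma(v)=\frac{n-1}{n}\,v,\qquad S(v)=\Bigl(\frac{n-1}{n}\Bigr)^{n_A}\frac{v^n}{n}.
\]
A non-integrated builder of value $v>0$ would earn at least $v^n/n>S(v)$ if it were integrated, whether alone or along with any of the others.
\end{proposition}
\begin{proof}
Let $c=(n-1)/n$, and suppose the other non-integrated builders bid $c$ times their values. A bid above $v$ loses money. A bid $b\le v$ earns
\[
(v-b)\,b^{n_A}\min\{b/c,1\}^{n_B-1}\le c^{1-n_B}(v-b)\,b^{n-1},
\]
with equality at $b=cv$. By \eqref{eq:peak}, $cv$ is the unique best response, and it earns $c^{n_A}v^n/n$. So this is an equilibrium. By Lemma \ref{lem:unique}, any symmetric equilibrium produces the same distribution of rival bids, and therefore prescribes $cv$ at every $v$.

Since $c$ depends only on $n$, builders who remain non-integrated bid as before when others integrate. No competitor then bids above its value, so a newly integrated builder earns $\int_0^v\Prob(Y\le t)\,dt\ge\int_0^vt^{n-1}\,dt=v^n/n$.
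\end{proof}

\section{Common Values}

Suppose now that the item is worth the same to everyone. Its expected worth is $v_0>0$ at time $0$ and $v_\Delta$ at a later time $\Delta$. Pai and Resnick take this process to be a lognormal martingale. We assume only that $v_\Delta$ is positive and atomless, that $\E[v_\Delta]=v_0$, and that $\Prob(v_\Delta<b)>0$ for every $b>0$. Bidders are risk neutral, and play proceeds in three steps:
\begin{enumerate}
\item At time $0$, finitely many slow bidders submit sealed, nonnegative bids, possibly at random. Call the highest bid $M$ and its author the \emph{leader}, with ties broken uniformly.
\item With probability $p\in[0,1]$, independently of everything else, a fast bidder sees $M$ and $v_\Delta$ and may take the item by matching $M$.
\item If the fast bidder does not take the item, the leader gets it and pays $M$.
\end{enumerate}

Given the chance, the fast bidder takes the item if $v_\Delta>M$ and leaves it if $v_\Delta<M$. A leader who bid $b$ therefore expects
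\begin{equation}\label{eq:pi}
\pi(b)=(1-p)(v_0-b)-p\,\E\bigl[(b-v_\Delta)^+\bigr],
\end{equation}
and the other slow bidders get nothing. The expectation in \eqref{eq:pi} is the value of a put with strike $b$.

\begin{lemma}\label{lem:pi}
The function $\pi$ is continuous and strictly decreasing on $[0,\infty)$, and has a unique zero $b^*$, which lies in $[0,v_0]$. In every equilibrium, $M\le b^*$ almost surely.
\end{lemma}
\begin{proof}
The put is worth $\int_0^b\Prob(v_\Delta<t)\,dt$, so $\pi$ is a weighted average of two continuous, strictly decreasing functions. Also $\pi(0)\ge0\ge\pi(v_0)$. A bidder who leads with positive probability at bids above $b^*$ loses money on those bids, and would gain by replacing them with $b^*$.
\end{proof}

\subsection{Unraveling}

When the fast bidder is sure to move, we obtain Proposition 3 of Pai and Resnick, for essentially the reason that they give.

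\begin{proposition}
If $p=1$, then in every equilibrium, almost surely, all slow bids are $0$ and the item goes to the fast bidder.
\end{proposition}
\begin{proof}
Here $\pi(0)=0$, so $b^*=0$. By Lemma \ref{lem:pi}, $M=0<v_\Delta$ almost surely.
\end{proof}

\subsection{The Candlestick Auction}

For general $p$ the auction may close before the fast bidder acts. Proposition 4 of Pai and Resnick identifies the leading bid as the largest root of equation \eqref{eq:root} below. That equation has just one root, and competition pushes the leader up to it.

\begin{proposition}
Suppose there are at least two slow bidders, and let $p\in[0,1]$. Then $b^*$ is the only solution in $[0,v_0]$ of
\begin{equation}\label{eq:root}
(1-p)(v_0-b)+p\,\Prob(v_\Delta<b)\bigl(\E[v_\Delta\mid v_\Delta<b]-b\bigr)=0,
\end{equation}
where the second term is read as $0$ at $b=0$. An equilibrium exists. In every equilibrium, pure or mixed, $M=b^*$ almost surely, and the leader gets the item with probability $(1-p)+p\,\Prob(v_\Delta<b^*)$.
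\end{proposition}
\begin{proof}
The left side of \eqref{eq:root} is $\pi(b)$, which proves the first claim. It is an equilibrium for all slow bidders to bid $b^*$, since a lower bid never leads and a higher one loses money.

Take any equilibrium, and let $L$ be the bottom of the support of $M$. By Lemma \ref{lem:pi} it suffices to rule out $L<b^*$. In that case $\pi(L)>0$, so we can choose $t\in(L,b^*)$ with $\pi(t)>\pi(L)/2$. The event $\{M<t\}$ has positive probability. Conditional on it, the slow bidders together expect at most $\pi(L)$, so one of them expects at most $\pi(L)/2$.

Let that bidder raise all of its bids below $t$ to $t$. On the event $\{M<t\}$, defined by the original bids, it now leads and expects $\pi(t)$, a strict gain. Off that event, either its bid is unchanged, or it replaces a losing bid by one that earns $0$ or $\pi(t)>0$. The deviation is profitable, a contradiction.

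Finally, the leader keeps the item when the fast bidder cannot move, or can move and sees $v_\Delta<b^*$. This gives the stated probability.
\end{proof}

\section{Conclusion}

Each of the two advantages identified by Pai and Resnick follows from a monotonicity property. With private values, non-integrated rivals enter a builder's payoff only through a factor that rises with its bid. This bounds symmetric equilibrium bids and determines them when values are uniform. With a common value, the leader's profit falls with its bid, so competing slow bidders have only one place to stop. We have not treated asymmetric equilibria of the private-values auction, or existence of equilibrium there for general value distributions.

\end{document}
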